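# A SHORT PROOF OF THE ODE LIMIT FOR STOCHASTIC APPROXIMATION WITH STATE-DEPENDENT MARKOV NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kushner and Vázquez-Abad that the weak limits of a constant step-size stochastic approximation solve the mean ordinary differential equation. The assumptions are theirs: uniformly integrable observations, tight iterates and noise, a weakly continuous limiting transition function, and either uniqueness of the invariant measures or convergence of the ergodic means. One double limit in the assumptions is read as a joint limit, and an example shows that the theorem fails if it is read as an iterated one. The proof observes the noise at a single independent random time. In the limit, the conditional law of this observation, given that time and the whole parameter path, is an invariant measure. No blocks of iterates, weak convergence of random measures, martingale problem, or Poisson equation are needed. Two side assertions of the original statement, pathwise boundedness of the limit and continuity of the mean drift in the uniqueness case, are shown to be false in general. Each is proved under an added condition.

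**Key words.** stochastic approximation, ordinary differential equation method, weak convergence, state-dependent noise, invariant measures, averaging

**AMS subject classifications.** 62L20, 60F17, 60J05

## 1. Introduction.

This paper deals with the stochastic approximation (SA) algorithm $\theta^\epsilon_{n+1}=\theta^\epsilon_n+\epsilon Y^\epsilon_n$ when the mean of $Y^\epsilon_n$, given the past, is approximately $G(\theta^\epsilon_n,\xi^\epsilon_n)$. The noise $\xi_n^\epsilon$ moves by a Markov transition rule which depends on the current parameter. The ordinary differential equation (ODE) method, which goes back to Ljung [15], predicts that for small $\epsilon$ the parameter follows $\dot\theta=g(\theta)$. Here $g(\theta)$ is the mean of $G(\theta,\cdot)$ under an invariant measure of the noise with the parameter held at $\theta$. Theorem 3.1 of Kushner and Vázquez-Abad [13] justifies this under little more than tightness, uniform integrability, and weak continuity. Our purpose is to give a much shorter proof.

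The proof in [13] builds on [11, 12]. It reformulates the claim as a martingale problem, cuts time into blocks of an intermediate length, truncates $G$, and freezes the parameter on each block. It then takes weak limits of measure-valued random variables, using the Skorohod representation, and finally removes the truncation. Appendix 2 of [13] avoids the random measures, but keeps the blocks and imposes other continuity conditions. A book-length account of these methods is in [14]. The approach of [3] needs a regular solution of the Poisson equation, which the present assumptions do not supply.

The earlier argument closest to ours is that of Kurtz [10], which already does without blocks. The occupation measure of the noise is treated there as a random element of a space of measures. One proves its relative compactness, disintegrates the limit, and passes to the limit in two families of martingales. Invariance follows because a continuous martingale of finite variation is constant. The general averaging theorem of [10] assumes a moment of order greater than one; see [7] for an application. Pathwise versions for decreasing steps and bounded iterates are in [5, 16], and a deterministic counterpart is in [2].

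Our simplification comes from the fact that the two things to be proved, invariance and the formula for the drift, are both *linear* in the occupation measure. It is therefore enough to know the conditional mean of that measure given the parameter path, and this can be read from one ordinary random variable. Let $U$ be an independent uniform time, and let $(x,U,\xi)$ be a weak limit of the interpolated path, the time $U$, and the noise at time $U$. Write $Pf$ for the one-step mean of a bounded continuous function $f$ of the noise. One identity, (3.16) below, applied twice, gives

$$
E[Pf(x(U),\xi)-f(\xi)\mid x,U]=0,\qquad E[G(x(U),\xi)\mid x,U]=\dot x(U).
$$

The first equation says that the conditional law of $\xi$ is invariant, and the second is then the ODE. Since we condition on the entire path, the limit needs no filtration. Since uniform integrability is applied to a single sample, $G$ need not be truncated.

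The ingredients are classical. Obtaining invariance from a telescoping sum is the device of Krylov and Bogolyubov [9], and its use for averaging is in [10, 12]. Testing against functionals which may depend on the future is familiar from stable convergence [1]. What we contribute is their combination through the random time.

Section 2 lists the textbook facts that are used and proves a weak law of large numbers. The theorem and its proof are in §3. The convergence to the ODE is obtained with no added hypothesis, provided that the double limit in condition (3.9) is a joint one. The statement in [13] also asserts that the limit is bounded and that $g$ is continuous. We prove boundedness in probability in general, pathwise boundedness when the suprema of the iterates are tight, and continuity under the uniformity that the proof in [13] uses. The examples in §4 show that the reading of (3.9) and these two qualifications cannot be dropped.

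## 2. Preliminaries on weak convergence.

The symbol $\Rightarrow$ denotes weak convergence, and $S$ is a complete separable metric space. For an interval $I$, let $C(I)$ be the space of continuous $R^r$-valued paths on $I$. Convergence of paths, continuous or not, always means uniform convergence on bounded intervals. Besides the portmanteau theorem, we use the following standard facts [4, 6, 8].

(i) A tight sequence has a weakly convergent subsequence, and a vector of finitely many tight sequences is tight. A sequence in $C(I)$ is tight if its values at $0$ are tight and, on each bounded interval, its mean moduli of continuity tend to zero uniformly.

(ii) Weak convergence is preserved by maps which are continuous with probability one (w.p.1) at the limit, and by perturbations which tend to zero in probability.

(iii) If $Z_k\Rightarrow Z$ and $\{Z_k\}$ is uniformly integrable, then $Z$ is integrable and $EZ_k\to EZ$. Averages, mixtures, and conditional expectations of the members of a uniformly integrable family form a uniformly integrable family.

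(iv) An $S$-valued random variable has a regular conditional distribution given any other random variable. A probability measure on $S$ is determined by the integrals of a fixed countable set of bounded continuous functions.

**The time scale.** Let $0<\epsilon\le1$, and let $q_\epsilon$ be nonnegative integers. We consider two cases. In the first, $q_\epsilon\equiv0$ and $I=[0,\infty)$. In the second, $\epsilon q_\epsilon\to\infty$ as $\epsilon\to0$ and $I=(-\infty,\infty)$. Set

$$
n(t)=q_\epsilon+\lfloor t/\epsilon\rfloor .
$$

In both cases $n(t)\ge0$ on any given compact subinterval of $I$ for small $\epsilon$, and $n(t)\to\infty$ as $\epsilon\to0$ for each nonzero $t\in I$.

**LEMMA 2.1.** *For each $\epsilon$, let $\{\mathcal F^\epsilon_n\}$ be a filtration and let $V^\epsilon_n$ be $\mathcal F^\epsilon_{n+1}$-measurable. Suppose that $\{V^\epsilon_n\}$ is uniformly integrable, and put $\bar V^\epsilon_n=E[V^\epsilon_n\mid\mathcal F^\epsilon_n]$. Then, for $a<t$ in $I$,*

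$$
\lim_{\epsilon\to0}E\Big|\int_a^t\big(V^\epsilon_{n(u)}-\bar V^\epsilon_{n(u)}\big)\,du\Big|=0 .
$$

*Proof.* The integral equals $\sum_n c_n(V^\epsilon_n-\bar V^\epsilon_n)$, with constants $0\le c_n\le\epsilon$ whose sum is $t-a$. Split $V^\epsilon_n$ according to whether $|V^\epsilon_n|\le B$, and center each part. The bounded parts are orthogonal martingale differences. Hence the expectation is at most

$$
B\sqrt{\epsilon(t-a)}+2(t-a)\sup_{\epsilon,n}E|V^\epsilon_n|1_{\{|V^\epsilon_n|>B\}} .
$$

Let $\epsilon\to0$ and then $B\to\infty$. $\square$

## 3. The convergence theorem.

### 3.1. The algorithm and the main result.

The assumptions are numbered as in [13]. The algorithm is

$$
\theta^\epsilon_{n+1}=\theta^\epsilon_n+\epsilon Y^\epsilon_n,\qquad n\ge0,\quad\theta_n^\epsilon\in R^r. \tag{3.1}
$$

Let $\{\mathcal B^\epsilon_n\}$ be a filtration such that $\theta^\epsilon_0$ and $Y^\epsilon_i$, $i<n$, are $\mathcal B^\epsilon_n$-measurable. We require that

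$$
\{Y^\epsilon_n;\ \epsilon,n\}\ \text{be uniformly integrable.} \tag{3.2}
$$

The noise $\xi^\epsilon_n$ takes values in $S$. With $X^\epsilon_n=(\theta^\epsilon_n,\xi^\epsilon_n)$, there are to be measurable functions $G^\epsilon_n$ and transition functions $P^\epsilon_n$, measurable in $(\theta,\xi)$, such that

$$
\bar Y^\epsilon_n:=E[Y^\epsilon_n\mid\mathcal B^\epsilon_n]=G^\epsilon_n(X^\epsilon_n), \tag{3.3}
$$

$$
\{X^\epsilon_n;\ \epsilon,n\}\ \text{is tight,} \tag{3.4}
$$

$$
\Pr\{\xi^\epsilon_{n+1}\in\cdot\mid X^\epsilon_i,\ i\le n\}=P^\epsilon_n(\xi^\epsilon_n,\cdot\mid\theta^\epsilon_n). \tag{3.5}
$$

Write $P^\epsilon_nf(\theta,\xi)=\int f(y)P^\epsilon_n(\xi,dy\mid\theta)$. There is to be a transition function $P(\xi,\cdot\mid\theta)$ such that, for each bounded continuous real $f$ on $S$,

$$
P^\epsilon_nf\to Pf\ \text{ uniformly on compact sets as }\epsilon\to0,\ n\to\infty, \tag{3.6}
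$$

$$
Pf(\theta,\xi)\ \text{is continuous in }(\theta,\xi). \tag{3.7}
$$

Let $V(\theta)$ be the set of invariant probability measures of $P(\cdot,\cdot\mid\theta)$, and let $\{\xi_n(\theta)\}$ denote a Markov chain with this transition function. We require that

$$
\bigcup_{\theta\in\Theta}V(\theta)\ \text{be tight for each compact }\Theta. \tag{3.8}
$$

There is to be a continuous function $G$ such that, for each $\delta>0$ and each compact $\Theta$,

$$
\Pr\{|G^\epsilon_n(X^\epsilon_n)-G(X^\epsilon_n)|\ge\delta\}\to0\quad\text{as }\epsilon\to0,\ n\to\infty, \tag{3.9}
$$

$$
\sup_{\theta\in\Theta}\ \sup_{\mu\in V(\theta)}\int|G(\theta,y)|\,\mu(dy)<\infty. \tag{3.10}
$$

The limits in (3.6) and (3.9) are joint limits in $(\epsilon,n)$. The mean drift $g$ is specified by one of two alternatives. The first is that, for each $\theta$,

$$
V(\theta)\ \text{has a single element }\mu(\cdot\mid\theta),\quad\text{and}\quad g(\theta):=\int G(\theta,y)\,\mu(dy\mid\theta). \tag{3.11a}
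$$

The second is that there is a continuous $g$ such that, for each $\theta$ and each initial state,

$$
\lim_{m\to\infty}\frac1m\sum_{n=0}^{m-1}EG(\theta,\xi_n(\theta))=g(\theta). \tag{3.11b}
$$

Set $\theta^\epsilon_n=\theta^\epsilon_0$ and $Y^\epsilon_n=0$ for $n<0$, and put $\theta^\epsilon(t)=\theta^\epsilon_{\lfloor t/\epsilon\rfloor}$. Let $G_B$ denote $G$ with each component truncated at $\pm B$.

**THEOREM 3.1.** *Assume (3.2)–(3.10) and either (3.11a) or (3.11b), and let $q_\epsilon$ and $I$ be as in §2.*

(a) *Every sequence $\epsilon\to0$ has a subsequence along which $\theta^\epsilon(\epsilon q_\epsilon+\cdot)$ converges weakly on $I$. W.p.1, the limit $\theta(\cdot)$ is locally absolutely continuous and satisfies*

$$
\dot\theta(t)=g(\theta(t)) \tag{3.12}
$$

*for almost all $t\in I$. If $g$ is continuous, the equation holds for all $t\in I$.*

(b) *The limit is bounded in probability; that is, $\{\theta(t),t\in I\}$ is tight. If $\{\sup_n|\theta^\epsilon_n|;\ \epsilon\}$ is tight, then its paths are bounded w.p.1.*

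(c) *The function $g$ is continuous under (3.11b). It is continuous under (3.11a) provided that*

$$
\int G_B(\theta,y)\,\mu(dy\mid\theta)\to g(\theta)\ \text{ uniformly on compact sets as }B\to\infty. \tag{3.13}
$$

*Remark.* The statement differs from the one printed in [13] at three points. First, the limit in (3.9) is written there as $\lim_\epsilon\limsup_n$, although the proof there applies it with $n$ and $\epsilon$ varying together. Second, the limit is there called a bounded solution, without qualification. Third, (3.13) appears there as (3.27) and is said to follow from (3.10). It does follow if the bound in (3.10) is strengthened to uniform integrability, but not otherwise. Section 4 gives a counterexample to the literal statement at each of these points. Note that part (a) does not use (3.13).

*Proof.* We omit the superscript $\epsilon$ from $\theta_n,\xi_n,X_n,Y_n,\bar Y_n$.

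*Part 1. Tightness.* Define the piecewise linear interpolation

$$
x^\epsilon(t)=\theta_{q_\epsilon}+\int_0^tY_{n(u)}\,du .
$$

Its modulus of continuity $w^\epsilon$ on $[-T,T]$ satisfies, for every $B$,

$$
Ew^\epsilon(\delta)\le B\delta+2T\sup_{\epsilon,n}E|Y_n|1_{\{|Y_n|>B\}} .
$$

By (3.2) and (3.4), $\{x^\epsilon\}$ is tight in $C(I)$. Pass to a subsequence along which $x^\epsilon\Rightarrow x$. On $[-T+1,T]$ the process $\theta^\epsilon(\epsilon q_\epsilon+\cdot)$ is within $w^\epsilon(\epsilon)$ of $x^\epsilon$, so it has the same weak limit. Thus $x$ is the process $\theta(\cdot)$ of the theorem.

*Part 2. Sampling at a random time.* Fix $a<b$ in $I$. Let $U$ be uniform on $[a,b]$ and independent of the algorithm, and put $N=n(U)$. The law of $\xi_N$ is a mixture of laws from a tight family. Hence, along a further subsequence,

$$
(x^\epsilon,U,\xi_N)\Rightarrow(x,U,\xi),
$$

where $U$ is again uniform and independent of $x$. Since $|\theta_N-x^\epsilon(U)|\le\epsilon|Y_N|$, we have jointly $X_N\Rightarrow X:=(x(U),\xi)$.

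Let $f$ be bounded and continuous on $S$. Since $N\to\infty$ w.p.1, conditioning on $U$ and using (3.4), (3.6), and (3.9) shows that

$$
P^\epsilon_Nf(X_N)-Pf(X_N)\to0,\qquad\bar Y_N-G(X_N)\to0
$$

in probability. The functions $Pf$ and $G$ are continuous. Therefore $(x^\epsilon,U,Z_N)\Rightarrow(x,U,Z)$ for each of the two choices

$$
Z_n=P^\epsilon_nf(X_n)-f(\xi_n),\qquad Z=Pf(X)-f(\xi), \tag{3.14}
$$

$$
Z_n=\bar Y_n,\qquad Z=G(X). \tag{3.15}
$$

In both cases the variables $Z_N$ are uniformly integrable, so $Z$ is integrable. For $t\in[a,b]$ and bounded continuous real $h$ on $C(I)$, Fubini's theorem and facts (ii) and (iii) give

$$
\begin{aligned}
E\Big[h(x^\epsilon)\int_a^tZ_{n(u)}\,du\Big]&=(b-a)\,E\big[h(x^\epsilon)1_{\{U\le t\}}Z_N\big]\\
&\longrightarrow(b-a)\,E\big[h(x)1_{\{U\le t\}}Z\big].
\end{aligned} \tag{3.16}
$$

Let $\pi(x,U,\cdot)$ be a regular conditional distribution of $\xi$ given $(x,U)$.

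*Part 3. The conditional law is invariant.* Use (3.16) with the choice (3.14). Apply Lemma 2.1 to $V_n^\epsilon=f(\xi_{n+1})$ and $\mathcal F_n^\epsilon=\sigma(X_i,i\le n)$. By (3.5), the integral $\int_a^tZ_{n(u)}du$ differs by a term tending to zero in mean from

$$
\int_a^t\big[f(\xi_{n(u+\epsilon)})-f(\xi_{n(u)})\big]\,du=\Big(\int_t^{t+\epsilon}-\int_a^{a+\epsilon}\Big)f(\xi_{n(u)})\,du .
$$

This is at most $2\epsilon\sup|f|$ in absolute value. Thus the limit in (3.16) is zero for all $h$ and $t$, which means that $E[Z\mid x,U]=0$. Equivalently,

$$
\int\big[Pf(x(U),y)-f(y)\big]\,\pi(x,U,dy)=0\quad\text{w.p.1.}
$$

Letting $f$ run through the countable set in (iv), we get $\pi(x,U,\cdot)\in V(x(U))$ w.p.1.

*Part 4. The ODE.* Use (3.16) with the choice (3.15), and write

$$
E[Z\mid x,U]=\int G(x(U),y)\,\pi(x,U,dy)=:\gamma(x,U).
$$

By Lemma 2.1 applied to $Y_n$ and $\mathcal B^\epsilon_n$, the integral $\int_a^t\bar Y_{n(u)}du$ differs from $x^\epsilon(t)-x^\epsilon(a)$ by a term tending to zero in mean. These increments are uniformly integrable by (3.2). Since $U$ is independent of $x$, (3.16) yields

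$$
E\big[h(x)\,(x(t)-x(a))\big]=E\Big[h(x)\int_a^t\gamma(x,u)\,du\Big].
$$

The two factors multiplying $h(x)$ are integrable functions of $x$, and $h$ is arbitrary, so they agree w.p.1. By continuity in $t$, they agree w.p.1 for all $t\in[a,b]$ at once. Together with Part 3 and Fubini's theorem, this shows that w.p.1 the path $x$ is absolutely continuous on $[a,b]$ and, for almost all $u\in[a,b]$,

$$
\dot x(u)=\int G(x(u),y)\,\mu(dy)\quad\text{for some }\mu\in V(x(u)), \tag{3.17}
$$

the integral being absolutely convergent. The law of $x$ does not depend on $[a,b]$ or on the further subsequence of Part 2. Exhausting $I$ by countably many intervals, we obtain (3.17) almost everywhere on $I$.

Under (3.11a), equation (3.17) is (3.12). Under (3.11b), fix $\theta$ and $\mu\in V(\theta)$, and give $\xi_0(\theta)$ the law $\mu$. The variables $G(\theta,\xi_n(\theta))$ are identically distributed and integrable. Hence the variables

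$$
E\Big[\frac1m\sum_{n=0}^{m-1}G(\theta,\xi_n(\theta))\Bigm|\xi_0(\theta)\Big],\qquad m\ge1,
$$

are uniformly integrable. They have mean $\int G(\theta,y)\mu(dy)$, and they converge to $g(\theta)$ by (3.11b). So this mean equals $g(\theta)$, and (3.17) is again (3.12). If $g$ is continuous, the integrated form of (3.12) can be differentiated at every $t$. This proves (a).

*Part 5. Boundedness and continuity.* For every $K$ and $t\in I$, the portmanteau theorem for closed sets gives

$$
\Pr\{|x(t)|\le K\}\ge\inf_{\epsilon,n}\Pr\{|\theta_n|\le K\},
$$

$$
\Pr\Big\{\sup_{t\in I}|x(t)|\le K\Big\}\ge\inf_\epsilon\Pr\Big\{\sup_n|\theta_n|\le K\Big\}.
$$

This proves (b).

Under (3.11b), continuity of $g$ is assumed. Under (3.11a) we use the usual argument, as in [13]. Let $p_k\to p$ in $R^r$. By (3.8), the measures $\mu(\cdot\mid p_k)$ are tight. By (3.7), we can pass to the limit in $\int[Pf(p_k,y)-f(y)]\,\mu(dy\mid p_k)=0$, so every weak limit point belongs to $V(p)$. Thus $\mu(\cdot\mid p_k)\Rightarrow\mu(\cdot\mid p)$. It follows that the integral in (3.13) is continuous in $\theta$, and so is its locally uniform limit $g$. $\square$

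### 3.2. Several invariant measures.

Conditions (3.8), (3.10), and (3.11) were not used in deriving (3.17). We have therefore also proved the differential inclusion of [13, Thm. 3.3].

**THEOREM 3.2.** *Assume (3.2)–(3.7) and (3.9), and let $q_\epsilon$ and $I$ be as in §2. Every sequence $\epsilon\to0$ has a subsequence along which $\theta^\epsilon(\epsilon q_\epsilon+\cdot)$ converges weakly on $I$. W.p.1, the limit $x$ is locally absolutely continuous and satisfies (3.17) for almost all $u\in I$.*

## 4. Examples: The qualifications in Theorem 3.1.

None of these examples is needed for the proof. They show why the statement in [13] has to be read or amended as in §3.

**The double limit in (3.9).** Let $r=1$, let $S$ be a single point, and let $G=0$, so that $g=0$. Take $\theta^\epsilon_0=0$. For either choice of $q_\epsilon$, put $Y^\epsilon_n=G^\epsilon_n=1$ when $q_\epsilon\le n<q_\epsilon+\lfloor1/\epsilon\rfloor$, and $Y^\epsilon_n=G^\epsilon_n=0$ otherwise. The iterates stay in $[0,1]$. For each fixed $\epsilon$, the probability in (3.9) vanishes for large $n$. So the iterated form $\lim_\epsilon\limsup_n$ of (3.9) holds, as do all the other assumptions. Yet the limit path equals $t$ on $[0,1]$ and does not solve $\dot\theta=0$.

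The iterated form does suffice when the shifts are large enough. Put

$$
e(\epsilon,n)=E\min\{1,|\bar Y^\epsilon_n-G(X^\epsilon_n)|\}.
$$

The iterated form gives $\lim_\epsilon\limsup_ne(\epsilon,n)=0$, so there are integers $m_\epsilon$ with $\sup_{n\ge m_\epsilon}e(\epsilon,n)\to0$. If $q_\epsilon\ge m_\epsilon+\epsilon^{-2}$, then $e(\epsilon,n(u))\to0$ for every $u$. This is the only consequence of (3.9) used in the proof.

**A discontinuous mean drift.** Let $r=1$, $S=[0,\infty)$, and $G^\epsilon_n(\theta,\xi)=G(\theta,\xi)=\xi$. With $\rho=\min\{|\theta|,1\}$, let

$$
P^\epsilon_n(\xi,\cdot\mid\theta)=P(\xi,\cdot\mid\theta)=\mu(\cdot\mid\theta)=(1-\rho)\delta_0+\rho\,\delta_{1/\rho},
$$

interpreted as $\delta_0$ when $\theta=0$. These measures are weakly continuous in $\theta$ and have means at most one. Hence (3.7), (3.8), (3.10), and (3.11a) hold. Take $\theta^\epsilon_0=\xi^\epsilon_0=0$ and $Y^\epsilon_n=\xi^\epsilon_n$. All the variables then remain zero, and the other assumptions hold trivially. But $g(0)=0$, while $g(\theta)=1$ for $\theta\ne0$.

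**A limit with unbounded paths.** Identify $R^5$ with $\mathbb C^2\times R$, and let $\alpha=(\alpha_1,\alpha_2)$ be uniform on $[-\pi,\pi)^2$. Define $\theta(t)=(\zeta_1(t),\zeta_2(t),v(t))$ by

$$
\zeta_1(t)=e^{i(\alpha_1+t)},\qquad\zeta_2(t)=e^{i(\alpha_2+\sqrt2\,t)},\qquad v(t)=-\log\big(2-\operatorname{Re}\zeta_1(t)-\operatorname{Re}\zeta_2(t)\big).
$$

W.p.1, the orbit $(\zeta_1,\zeta_2)$ never meets the point $(1,1)$. Thus $\theta(\cdot)$ is a stationary process, and it solves $\dot\theta=g(\theta)$ for the smooth field

$$
g(\zeta_1,\zeta_2,v)=\big(i\zeta_1,\ i\sqrt2\,\zeta_2,\ -e^v\operatorname{Im}(\zeta_1+\sqrt2\,\zeta_2)\big).
$$

Every forward orbit is dense in the torus, so $v(\cdot)$ is unbounded on $[0,\infty)$ w.p.1. On the other hand, $|g(\theta(0))|$ is at most a constant times $1+1/|\alpha|$, which is integrable.

Let $S$ be a single point, $G=g$, and $\mathcal B^\epsilon_n=\sigma(\alpha)$. Put

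$$
\theta^\epsilon_n=\theta(n\epsilon),\qquad Y^\epsilon_n=\frac1\epsilon\int_{n\epsilon}^{(n+1)\epsilon}g(\theta(s))\,ds .
$$

Then (3.1) holds, and $Y^\epsilon_n$ is a measurable function of $\theta^\epsilon_n$. Stationarity gives (3.4) and, by fact (iii), also (3.2). The probability in (3.9) does not depend on $n$ and tends to zero with $\epsilon$. The remaining assumptions, including both forms of (3.11), are immediate. For either choice of $q_\epsilon$, the weak limit has the law of $\theta(\cdot)$, and almost all of its paths are unbounded.
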